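# A vanishing fraction of the connectome predicts finite-time population dynamics in nonlinear recurrent networks of bounded norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synaptic connectivity is usually measured in a small part of a circuit, and the dynamics of the whole is inferred through a random network model fitted to the measured motifs. Do the local measurements determine the dynamics, or does the prediction rest on the model? We answer this question for networks of $N$ neurons with bounded Lipschitz nonlinearities and an arbitrary connectivity matrix of bounded operator norm. The data are the exact weights, inputs, initial states and neuron parameters within a random fraction $\varepsilon$ of the neurons. The targets are population averages of bounded Lipschitz functions of the activity over a finite time. For $D$ discrete time steps, the worst-case prediction error can be made to vanish if and only if $\varepsilon\log^{(D)}N\to\infty$, where $\log^{(D)}$ is the $D$-fold logarithm. In continuous time, the exact condition is that this holds for every $D$. A vanishing fraction therefore suffices, with no randomness assumed of the connectivity. The predictor is explicit but not computationally efficient. Motif statistics alone do not suffice: for any $k=o(\sqrt N)$, we construct two ensembles with exactly the same synaptic statistics on every $k$ neurons and with mean rates that differ by a constant.

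## I. Introduction

Motif theories explain collective activity by wiring statistics that can be measured on a few neurons at a time. In linear networks, the population response can be expanded in motif cumulants, which can be estimated by local sampling [1]. Chain motifs also create outlying eigenmodes [2]. Zhang, Yu, Tao and Shao [3] carried this program to nonlinear networks with several cell types. They represented chain motifs by correlated Gaussian patterns, derived coupled equations for population means and variances, and built a model of visual cortex guided by measured motifs. Sherf *et al.* [4] have since given a dynamical mean-field theory for further motif families. In these nonlinear theories, a postulated random ensemble supplies all the unmeasured synapses.

Whether such a postulate can be avoided is an instance of the subsampling problem [5]. Existing approaches approximate the hidden part by a mean field [6] or rescale the weights of a smaller network, which has known limitations [7]. The closest model-free result that we know is Levie's sampling theorem for message passing on dense graphs with weights of order $1/N$ [8]. A related compactness theory covers nonnegative symmetric operators with bounded row sums [9]. Neither covers weights of order $1/\sqrt N$, whose absolute row sums diverge.

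The difficulty is already visible in the networks of Ref. [3]. In a sample containing a fraction $\varepsilon$ of the neurons, the low-rank input must be multiplied by $1/\varepsilon$, but the disordered input by $1/\sqrt\varepsilon$. A general matrix comes with no decomposition into these two parts.

Here we determine the sampling fraction needed for finite-time prediction when the connectivity is restricted only by its operator norm. We also show that, in this class, motif statistics on $o(\sqrt N)$ neurons cannot replace the sample.

Several ingredients are classical. The predictor is a network version of the extrapolation estimators of Goodman and of Good and Toulmin [10]. For one time step, our threshold parallels the logarithmic gain in estimating unseen species [11]. Complex noise has been used to remove measurement error [12], and we use the Bargmann norm of entire functions [13]. The lower bound combines the spectral-gap construction from deconvolution [14] with bounded indistinguishability and the composition of secret-sharing schemes [15]. The main new step is an inequality that carries the sampling error through nonlinear recurrent updates with no dependence on $N$.

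Section II defines the models, and Sec. III gives the predictor and the sampling threshold. Section IV presents networks that local data cannot distinguish. Section V returns to multipopulation circuits. Proofs are in the appendices.

## II. Models

### A. Neural circuit model

We consider the rate dynamics

$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi_j(x_j)+I_i(t),\qquad 0\le t\le T,\tag{1}$$

and a population observable

$$O=\frac1N\sum_i\psi_i\big(x_i(t_1),\dots,x_i(t_m)\big),\qquad t_1,\dots,t_m\in[0,T].$$

We also consider $D$ discrete steps, with states $x_i^t\in\mathbb R^m$:

$$x_i^{t+1}=A_i^tx_i^t+\sum_jJ_{ij}\phi_j^t(x_j^t)+I_i^t,\qquad O=\frac1N\sum_i\psi_i(x_i^D).\tag{2}$$

A network is *admissible* if the following conditions hold:

- The operator norm satisfies $\|\mathbf J\|\le g$.
- All functions $\phi$ and $\psi$ are bounded by $L$ and are $L$-Lipschitz.
- In Eq. (1), the root mean squares over neurons of $x_i(0)$ and of $I_i(t)$ are at most $L$.
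- In Eq. (2), the $m\times m$ matrices $A_i^t$ have norm at most one.

The parameters $g,L,m$ and $T$ or $D$ stay fixed as $N\to\infty$. The matrix may be sparse or dense, random or trained, and $g$ need not be small. Some restriction on $\mathbf J$ is necessary, since otherwise one unsampled neuron could drive all the others.

### B. Sampled connectome

Each neuron enters a set $S$ independently with probability $\varepsilon$. A predictor knows $N$, $\varepsilon$ and the weights $(J_{ij})_{i,j\in S}$. It also knows the local data $A_i,\phi_i,\psi_i,I_i$ and the initial state of each $i\in S$. It knows nothing about the other neurons or any synapse involving them. The best worst-case error is

$$\mathcal R_N(\varepsilon)=\inf_{\text{predictors}}\ \sup_{\text{admissible networks}}\mathbb E(\hat O-O)^2 .$$

We write $\log^{(d)}$ and $\exp^{(d)}$ for $d$-fold iterates.

## III. Relationship between sampled and complete networks

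### A. Extrapolation in the retained fraction

Consider Eq. (2). First add weak noise: evaluate every $\phi_j^t$ and $\psi_j$ at the current state plus an independent vector $\eta_j^t$. The coordinates of $\eta_j^t/h$ are independent with density

$$w_0(y)\propto\left(\frac{\sin^2y+\sinh^21}{1+y^2}\right)^2,\tag{3}$$

where $h>0$ is a small amplitude.

For $U\subseteq S$, run the noisy subnetwork $U$ in isolation, with its weights unchanged. Let $\Phi(U)$ be the noise average of $N^{-1}\sum_{i\in U}\psi_i(x_i^D+\eta_i^D)$. If each sampled neuron is retained with probability $\lambda$, the expected result is a polynomial in $\lambda$. We evaluate that polynomial beyond $\lambda=1$:

$$Q(\lambda)=\sum_{U\subseteq S}\lambda^{|U|}(1-\lambda)^{|S|-|U|}\Phi(U),\qquad \hat O=Q(1/\varepsilon).\tag{4}$$

The weights in this sum alternate in sign and can be exponentially large in $|S|$. Nevertheless, the prediction is accurate.

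**Theorem 1.** *For every $\delta>0$ there are $h$ and $C$, depending only on $\delta,D,g,L,m$, such that for every $N$, every $\varepsilon\in(0,1]$ and every admissible network (2),*

$$\mathbb E(\hat O-O)^2\le\delta^2+\frac{\exp^{(D)}(C/\varepsilon)}{N}.\tag{5}$$

*For admissible networks (1), the same bound holds when Eq. (4) is applied to a time discretization. In that case $D$ and $C$ depend only on $\delta,T,g,L,m$.*

The proof, in Appendix A, compares the sampling error with complex Gaussian noise injected into the complete network. Passing through $\mathbf J$ multiplies the variance of this noise by at most a constant. Passing through the nonlinearity exponentiates it once.

### B. The sampling threshold

All $D$ exponentials in Eq. (5) are necessary.

**Theorem 2.** *Fix $g>0$, $L\ge2$, $m\ge1$, and let $\varepsilon_N\in(0,1]$.*

*(a) For Eq. (2) with $D\ge1$ steps, $\mathcal R_N(\varepsilon_N)\to0$ if and only if $\varepsilon_N\log^{(D)}N\to\infty$.*

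*(b) For Eq. (1) with any $T>0$, $\mathcal R_N(\varepsilon_N)\to0$ if and only if $\varepsilon_N\log^{(d)}N\to\infty$ for every $d\ge1$.*

The critical number of neurons for $D$ steps is thus $N/\log^{(D)}N$. In continuous time, the vanishing fraction $\varepsilon_N=1/\log^*N$ suffices. Here $\log^*N$ counts the logarithms needed to bring $N$ below one.

## IV. Different dynamics from identical local statistics

In this section all neurons use the nonlinearity of Ref. [3], $\phi(x)=b+\tanh(x-\theta)$ with $b>0$. The observable $O$ is the mean rate at the final time. Initial states and inputs equal $\theta$, and in discrete time $m=1$ and $A_i^t=0$.

Two sequences of ensembles $\mathcal P_\pm$, supported on matrices with $\|\mathbf J\|\le g$, are *$\delta$-separated* if there are numbers $c_N$ such that

$$\mathcal P_+(O>c_N+\delta)\to1,\qquad \mathcal P_-(O<c_N-\delta)\to1 .$$

**Theorem 3.** *Fix $g,K>0$ and $d\ge1$. Consider Eq. (2) with $D=d$, or Eq. (1) with any $T>0$. There are $\delta>0$ and $\delta$-separated ensembles with the following property. For large $N$ and every $\varepsilon\le K/\log^{(d)}N$, their sampled data have total variation distance at most $1/N$.*

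**Theorem 4.** *Fix $g>0$. Consider Eq. (2) with $D=1$, or Eq. (1) with any $T>0$. There is $\delta>0$ such that, for every sequence $k_N=o(\sqrt N)$, there are $\delta$-separated ensembles in which the weights among any $k_N$ neurons have exactly the same joint distribution.*

The two ensembles of Theorem 4 agree in every motif moment and cumulant on up to $k_N$ neurons. The gap $\delta$ may be small, but a bistable population amplifies it.

**Proposition 5.** *For Eq. (1) with $g>1$, Theorems 3 and 4 hold with $\delta$ depending only on $g$, provided $T$ is large enough in terms of $g,b,d,K$. The inputs are then bounded constants, the same in both ensembles.*

The construction, in Appendix B, modifies the chain mechanism of Ref. [3]. An intermediate neuron has an incoming amplitude $u$ and an outgoing sign $s$. In a Gaussian model, incoming and outgoing patterns are coupled only through their covariance, which is the chain-motif strength. In our construction $s$ is a function of $u$, but $\mathbb E[su^n]=0$ for every $n$. The nonlinearity transmits this dependence although the moments do not record it.

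## V. Mean and variability in multipopulation networks

The matrices of Ref. [3] consist of a part of rank $2P$, for $P$ cell types, and an independent random part. In the notation used there, suppose that $NJ^0$, $\sigma$ and $N\sigma^2|\tau|$ stay bounded. Each connectivity vector then has length $O(\sqrt N)$, and both parts have bounded norm with high probability. Theorem 1 therefore applies to the full matrix, including the independent part omitted in the low-rank approximation. It still applies after any rewiring that keeps the norm bounded.

For a population $p$ containing a fixed fraction of the neurons, choose $\psi_i$ to be $\mathbf 1_{i\in p}$ times $\phi(x_i(t))$ or $\phi(x_i(t))\phi(x_i(t'))$. This predicts the mean rate, the within-population variance of the rates, and their temporal correlations. The mean pre-activation is also predictable. Indeed, the root mean square of $x(t)$ is at most $(1+g)L$, so clipping at level $R$ changes the mean by $O(1/R)$.

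Zhang *et al.* also raise the question of spiking networks. The prediction bound extends to a discrete-time spiking model.

**Corollary 6.** *In an admissible network (2) with $m=1$ and $0\le\phi\le1$, replace each output by a conditionally independent spike of probability $\phi_j^t(x_j^t)$. For every $\delta>0$, the trial average of $O$ has a predictor satisfying Eq. (5), with $C=C(\delta,D,g,L)$.*

## VI. Discussion

For networks of bounded norm, finite-time population dynamics is determined by a vanishing fraction of the connectome. No random ensemble is needed to describe the remainder. However, the required fraction decreases extremely slowly with $N$, and Theorem 2 shows that this cannot be avoided. Predictions from much smaller samples, or from motifs of fixed order, need further assumptions. The ensembles of Refs. [3,4] supply such assumptions.

Our results concern the information in the data. Equation (4) has exponentially many terms, and the constants in Eq. (5) give no useful guarantee at biological sizes. We do not treat weight measurement errors, spatially contiguous samples, infinite times, or tightly balanced networks whose norm grows with $N$. Whether a polynomial-time predictor reaches the same threshold remains open.

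## Appendix A: Error of the extrapolated prediction

Constants $C,C_1$ may depend on $h,D,g,L,m$, but never on $N$ or $\varepsilon$. Vector norms are Euclidean.

### 1. Complex Gaussian noise

Let $\mathcal E$ be the class of entire functions of finitely many variables with at most exponential growth. The growth constants may depend on $N$, since they serve only to justify integration. The symbols $\zeta,\zeta',\zeta''$ denote independent vectors whose coordinates are independent with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$.

Let $H\in\mathcal E$ have Taylor coefficients $c_\alpha$ at $z$. Orthogonality of monomials gives

$$\mathbb EH(z+\sigma\zeta)=H(z),\qquad \mathbb E|H(z+\sigma\zeta)|^2=|H(z)|^2+V_\sigma(z),\tag{A1}$$

where $V_\sigma(z)=\sum_{\alpha\ne0}|c_\alpha|^2\alpha!\,\sigma^{2|\alpha|}$. Applying Cauchy–Schwarz to the Taylor series gives, for $\sigma>0$,

$$|H(z')-H(z)|^2\le V_\sigma(z)\big(e^{|z'-z|^2/\sigma^2}-1\big).\tag{A2}$$

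**Lemma A1 (linear step).** *If $G\in\mathcal E$ and $B$ is a matrix with $\|B\|\le\beta$, then*

$$\mathbb E|G(z+\sigma B\zeta)|^2\le\mathbb E|G(z+\beta\sigma\zeta')|^2 .$$

*Proof.* The vector $\beta\zeta'$ has the law of $B\zeta+(\beta^2-BB^*)^{1/2}\zeta''$. Average over $\zeta''$ using Eq. (A1) and Jensen's inequality. ∎

### 2. A single neuron

The density (3) is proportional to the entire function $[\operatorname{sinc}(y+i)\operatorname{sinc}(y-i)]^2$, where $\operatorname{sinc}z=\sin z/z$. We have

$$|\operatorname{sinc}z|\le \frac{Ce^{|\operatorname{Im}z|}}{1+|\operatorname{Re}z|},\qquad w_0(y)\ge \frac{1}{C(1+|y|)^{4}}\quad(y\in\mathbb R).$$

Since $1+|y|\le(1+|y-\operatorname{Re}z|)(1+|z|)$, the density $w$ of $\eta$ satisfies

$$|w(y-z)|\le Ce^{C|z|}w(y),\qquad y\in\mathbb R^m,\ z\in\mathbb C^m.\tag{A3}$$

By analytic continuation, $\int w(y-z)\,dy=1$ for all complex $z$.

Let $f:\mathbb R^m\to\mathbb R^m$ be measurable with $|f|\le L$, and let $\xi$ be a Bernoulli variable of mean $p\in(0,1]$. For $H\in\mathcal E$ on $\mathbb C^m\times\mathbb C^m$, define

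$$(\mathcal TH)(z)=\int w(y-z)\Big[\Big(1-\frac\xi p\Big)H(z,0)+\frac\xi p\,H(z,f(y))\Big]dy .\tag{A4}$$

By Eq. (A3), $\mathcal TH\in\mathcal E$.

**Lemma A2 (nonlinear step).** *There is $C_1\ge4$ such that, for $x\in\mathbb R^m$, $\sigma\ge0$ and $\tilde\sigma^2=(C_1/p)e^{C_1\sigma^2}$,*

$$\mathbb E|(\mathcal TH)(x+\sigma\zeta)|^2\le\mathbb E|H(Z+\tilde\sigma\zeta')|^2,\qquad Z=(x,f(x+\eta)).$$

*Proof.* Put $Y=(\mathcal TH)(x+\sigma\zeta)$. Averaging over $\zeta$ with Eq. (A1), and then over $\xi$, gives $\mathbb EY=\mathbb EH(Z)$.

Fix a possible value $z_0$ of $Z$. The variable $Y$ is the integral of $H$ against a random complex measure of total mass one. By Eq. (A3), its total variation is at most

$$Ce^{C\sigma|\zeta|}\big(|1-\xi/p|+\xi/p\big).$$

The last factor has second moment $4/p-3$. The measure is supported within squared distance $\Delta=\sigma^2|\zeta|^2+4L^2$ of $z_0$. Hence Eq. (A2) gives

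$$\operatorname{Var}Y\le\mathbb E|Y-H(z_0)|^2\le V_{\tilde\sigma}(z_0)\,\frac Cp\,\mathbb E\Big[e^{C\sigma|\zeta|}\big(e^{\Delta/\tilde\sigma^2}-1\big)\Big].$$

Because $\tilde\sigma^2\ge\max(1,4\sigma^2)$,

$$e^{\Delta/\tilde\sigma^2}-1\le\frac{\Delta}{\tilde\sigma^2}\,e^{|\zeta|^2/4+4L^2}.$$

Also $C\sigma|\zeta|\le C^2\sigma^2+|\zeta|^2/4$ and $\mathbb E[\Delta e^{|\zeta|^2/2}]\le C(1+\sigma^2)$. With a constant $C$ independent of $C_1$, we obtain

$$\operatorname{Var}Y\le V_{\tilde\sigma}(z_0)\,\frac{Ce^{C\sigma^2}}{p\,\tilde\sigma^2}.$$

This is at most $V_{\tilde\sigma}(z_0)$ when $C_1\ge C$. Averaging over $z_0$ gives

$$\mathbb E|Y|^2=|\mathbb EH(Z)|^2+\operatorname{Var}Y\le\mathbb E\big[|H(Z)|^2+V_{\tilde\sigma}(Z)\big].$$

Equation (A1) finishes the proof. ∎

The constant in this inequality is exactly one, so it extends to $N$ neurons without loss. Let $H\in\mathcal E$ depend on $N$ pairs $(x_i,r_i)$. Let $\mathcal T_i$ act on the $i$th pair, with its own function $f_i$ and independent $\xi_i$. These operators commute and preserve $\mathcal E$. Apply Lemma A2 to one neuron at a time, conditioning on the random variables of all the others. For real $x$, this yields

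$$\mathbb E|(\mathcal T_1\cdots\mathcal T_NH)(x+\sigma\zeta)|^2\le\mathbb E\big|H\big((x_i,f_i(x_i+\eta_i))_{i\le N}+\tilde\sigma\zeta'\big)\big|^2.\tag{A5}$$

### 3. Proof of Theorem 1 in discrete time

*Gated networks.* Choose $p$ with $1-(1-p)^{D+1}=\varepsilon$, so that $p\ge\varepsilon/(D+1)$. Take independent Bernoulli variables $\xi_j^t$ of mean $p$, for $0\le t\le D$. We may realize $S$ as the set of neurons $j$ with $\xi_j^t=1$ for some $t$.

Set $\phi_j^D=(\psi_j,0,\dots,0)$. For binary gates $\gamma=(\gamma_j^t)$, multiply the output of neuron $j$ at time $t$ in the noisy network by $\gamma_j^t$. Let $F(\gamma)$ be the expected observable of this gated network. Define

$$\check O=\sum_\gamma F(\gamma)\prod_jW_j(\gamma_j),\qquad W_j(\gamma_j)=\prod_{t=0}^D\Big(\frac{\xi_j^t}{p}\Big)^{\gamma_j^t}\Big(1-\frac{\xi_j^t}{p}\Big)^{1-\gamma_j^t}.$$

Let $\mathbf 1_{\rm on}$ and $\mathbf 1_{\rm off}$ indicate that all gates of a neuron are on or off, respectively. Then $\mathbb EW_j=\mathbf 1_{\rm on}$, and $W_j=\mathbf 1_{\rm off}$ when $j\notin S$. It follows that

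$$\mathbb E[W_j\mid j\in S]=\varepsilon^{-1}\mathbf 1_{\rm on}+(1-\varepsilon^{-1})\mathbf 1_{\rm off}.$$

The $W_j$ are independent given $S$. Gates that are always on in $U$ and always off elsewhere give $F(\gamma)=\Phi(U)$. Therefore $\mathbb E[\check O\mid S]=Q(1/\varepsilon)=\hat O$. By Jensen's inequality, it suffices to bound $\mathbb E(\check O-O)^2$.

*Propagation of the error.* Let $\mathcal T_j^t$ be the operator (A4) with $f=\phi_j^t$ and $\xi=\xi_j^t$. Regard the true value $O$ as a constant. Define, backward in time,

$$H_D(x,r)=\frac1N\sum_ir_{i,1}-O,\qquad G_t=\mathcal T_1^t\cdots\mathcal T_N^tH_t,$$

$$H_t(x,r)=G_{t+1}(A^tx+\mathbf Jr+I^t)\quad(t<D).$$

Here $\mathbf J$ acts on each of the $m$ components. All these functions lie in $\mathcal E$, and $H_t$ depends only on the variables $\xi$ at times after $t$. Expanding the operators shows that $G_0(x^0)=\check O-O$.

The map $(x,r)\mapsto A^tx+\mathbf Jr$ has norm at most $\beta=\sqrt{1+g^2}$. Set

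$$\sigma_0=0,\qquad\tilde\sigma_t^2=(C_1/p)e^{C_1\sigma_t^2},\qquad\sigma_{t+1}=\beta\tilde\sigma_t .$$

Let $X^t$, $R^t$ and $\tilde O$ be the states, outputs and observable of the complete noisy network, taken independent of $\xi$. Condition on $X^t$ and on the later variables $\xi$. Equation (A5), followed by Lemma A1, gives

$$\mathbb E|G_t(X^t+\sigma_t\zeta)|^2\le\mathbb E|H_t((X^t,R^t)+\tilde\sigma_t\zeta')|^2\le\mathbb E|G_{t+1}(X^{t+1}+\sigma_{t+1}\zeta'')|^2 .$$

At $t=D$ we use only the first inequality. Since $H_D$ is affine, chaining these bounds gives

$$\mathbb E(\check O-O)^2\le\mathbb E(\tilde O-O)^2+\tilde\sigma_D^2/N.\tag{A6}$$

*The first term.* Let $e_t^2=N^{-1}\mathbb E|X^t-x^t|^2$. Write $\mathbb E|\eta_j^t|^2=c_0^2h^2$, where $c_0$ is finite and depends only on $m$. Then $e_0=0$ and

$$e_{t+1}\le e_t+gL(e_t+c_0h),\qquad\mathbb E(\tilde O-O)^2\le L^2(e_D+c_0h)^2.$$

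Choose $h$ so that the last expression is at most $\delta^2$.

*The second term.* Put $c=1+C_1\beta^2$ and $v_t=2c\tilde\sigma_t^2$. Since $1\le C_1/p\le\tilde\sigma_t^2$, we have $\tilde\sigma_{t+1}^2\le e^{c\tilde\sigma_t^2}$. Hence $v_{t+1}\le2ce^{v_t/2}\le e^{v_t}$, where we used $e^{v_t/2}\ge e^c\ge2c$. Thus $\tilde\sigma_D^2\le\exp^{(D)}(2cC_1/p)$, and Eq. (5) follows. ∎

### 4. Continuous time

Take a uniform grid of mesh at most $\Delta$ on $[0,T]$ and insert $t_1,\dots,t_m$, allowing steps of length zero. On a step $[\tau_n,\tau_{n+1}]$ of length $\Delta_n$, use

$$x^{n+1}=e^{-\Delta_n}x^n+(1-e^{-\Delta_n})\mathbf J\phi(x^n)+\int_{\tau_n}^{\tau_{n+1}}e^{-(\tau_{n+1}-t)}I(t)\,dt.$$

The root mean square of $\dot x$ is at most $2(1+g)L$. The root mean square discretization error therefore satisfies

$$e_{n+1}\le(1+gL\Delta_n)e_n+2g(1+g)L^2\Delta\,\Delta_n .$$

It is $O(\Delta)$ uniformly in $N$. Run $m$ copies of the scheme as the components of a state in $\mathbb R^m$, and freeze component $c$ at time $t_c$. This is a network (2), admissible with $L$ replaced by $L\sqrt m$. Choose $\Delta$ small and apply the discrete result with a smaller $\delta$. This completes the proof of Theorem 1. ∎

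### 5. Proof of Corollary 6

Represent a spike as $\mathbf 1\{U_j^t<\phi_j^t(x_j^t)\}$, with independent variables $U_j^t$ uniform on $[0,1]$. Compare it with the output $(\phi_j^t(\tilde x_j^t)-U_j^t)/\kappa$, clipped to $[0,1]$, of a second network using the same variables.

Given the past, the two outputs differ with probability at most $L|x_j^t-\tilde x_j^t|+\kappa$. The root mean square distance between the states, averaged over neurons and trials, thus obeys

$$e_{t+1}\le e_t+g\sqrt{Le_t+\kappa}.$$

Hence $e_D\to0$ uniformly as $\kappa\to0$.

For each realization of $(U_j^t)$, the second network satisfies Theorem 1 with constants depending on $\kappa$ but not on that realization. Average its predictor over the $U_j^t$ and apply Jensen's inequality. Taking $\kappa$ and the accuracy parameter small enough proves the claim. ∎

## Appendix B: Networks with indistinguishable samples

### 1. Construction

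Fix an integer $\Omega\ge1$ and a nonzero smooth function $\chi\ge0$ supported in $[\Omega,\Omega+1]$. The function

$$\nu(u)=\int\chi(\omega)\sin(\omega u)\,d\omega$$

is odd and rapidly decreasing. Scale $\chi$ so that $\int|\nu|=1$. For $s=\pm1$, let $\mu_s=|\nu|+s\nu$. These probability densities are reflections of each other, with a common finite second moment $v_0$. Fourier inversion gives

$$\int\sin(\omega u)\mu_s(u)\,du=s\pi\chi(\omega),\qquad\omega\ge0.\tag{B1}$$

In particular, their characteristic functions agree on $[-\Omega,\Omega]$.

Fix integers $k_1,\dots,k_d$, and put $n_\ell=k_1^2\cdots k_\ell^2$, with $n_0=1$. A *module of level $\ell$* is a random feedforward network with $n_\ell$ output neurons. Its law depends on one prescribed sign for each output.

A module of level 0 is one neuron with no incoming synapses. Its sign will multiply all its outgoing weights.

For $\ell\ge1$, write $k=k_\ell$ and $M=k^2$. Index the outputs by $(\alpha,i)$, with $\alpha\le n_{\ell-1}$ and $i\le M$. Given their signs $s_{\alpha i}$, do the following independently for each block $\alpha$:

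1. Draw independent amplitudes $u_i\sim\mu_{s_{\alpha i}}$, and an independent $M\times M$ matrix $y$ of independent uniform signs.
2. Given these, draw independent signs $s'_{\alpha j}=\pm1$ with probabilities
$$\tfrac12(1\pm\sin z_j),\qquad z_j=\frac1k\sum_iu_iy_{ij}.\tag{B2}$$

Then draw $M$ independent modules of level $\ell-1$, the $j$th with signs $(s'_{\alpha j})_\alpha$. Connect output $\alpha$ of submodule $j$ to the new neuron $(\alpha,i)$ with weight $gy_{ij}/(3k)$. When $\ell=1$, also multiply this weight by $s'_{\alpha j}$. If $\|y\|>3k$, set the weights of that block to zero.

The blocks have disjoint row sets and disjoint column sets, so $\|\mathbf J\|\le g$. A module of level $d$ has $(d+1)n_d$ neurons. For a square matrix of independent uniform signs, $\|y\|/\sqrt M\to2$ in probability [16]. A given block is therefore set to zero with probability tending to zero as $k\to\infty$.

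### 2. The sample does not reveal the signs

Fix a set $S$. It *exposes* a module of level 0 if it contains that neuron. It exposes a module of level $\ell$ if it exposes more than $\Omega k_\ell$ of the submodules.

The *view* of a level-0 module is its sign if it is exposed, and is empty otherwise. The view of a higher module consists of all its top-level matrices $y$ and the views of its submodules. The view determines all weights within $S$.

**Lemma B1.** *If $S$ does not expose a module, the law of the view does not depend on the prescribed signs.*

*Proof.* Use induction, the case of level 0 being immediate. Let $E$ index the exposed submodules, so $|E|\le\Omega k$. Given $y$ and $s'$, the views of the submodules are independent. By induction, those outside $E$ have laws that do not depend on $s'$.

It remains to consider, in each block, the law of $y$ and $(s'_{\alpha j})_{j\in E}$. The matrix $y$ is uniform. Given $y$, the probability of specified signs $s'_j$ is

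$$\mathbb E_u\prod_{j\in E}\tfrac12(1+s'_j\sin z_j).$$

The product is a linear combination of functions $\exp(\mathrm i\sum_i\omega_iu_i)$ with $|\omega_i|\le|E|/k\le\Omega$. Their expectations do not depend on the prescribed signs. ∎

### 3. The dynamics reveals the signs

In both time settings,

$$x(t)-\theta=\int\mathbf J\phi(x(t'))\,\kappa_t(dt').$$

For Eq. (1), $\kappa_t$ has density $e^{-(t-t')}$ on $[0,t]$. For Eq. (2), it is the unit mass at $t-1$. We say that level $\ell$ is *active* at time $t$ if $t>0$ in continuous time, or $t\ge\ell$ in discrete time.

**Lemma B2.** *For each $\ell\ge1$ there is a measurable function $a_\ell(t)$, positive at active times, such that at those times*

$$\liminf\ \min_{\text{signs}}\ \min_{\text{outputs }o}\ s_o\,\mathbb E\tanh(x_o(t)-\theta)\ge a_\ell(t)$$

*along any sequence with $\min(k_1,\dots,k_\ell)\to\infty$.*

*Proof.* Put $B=g(b+1)/3$ and $c=e^{-v_0/2}$. For $q>0$ and $v\ge0$, define

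$$\Gamma(q,v)=\pi\int_0^\infty\frac{\chi(cq\omega)\,e^{-v\omega^2/2}}{\sinh(\pi\omega/2)}\,d\omega .$$

This function is continuous and strictly positive. Starting from $a_0=b$, set

$$q_\ell(t)=\frac g3\int a_{\ell-1}\,d\kappa_t,\qquad a_\ell(t)=\min_{q_\ell(t)\le q\le B,\ 0\le v\le B^2}\Gamma(q,v).$$

Both are positive at active times. We prove the bound by induction on $\ell$.

Given the amplitudes, the pairs $(y_{\cdot j},s'_{\alpha j})$ are independent, with probabilities $2^{-M-1}(1+s'_{\alpha j}\sin z_j)$. Since $\sin z_j$ is odd in $y_{\cdot j}$, all signs $s'$ are independent and uniform. In particular, the joint law of the submodules does not depend on the prescribed signs.

Fix an output $o=(\alpha,i)$. Let $\rho_j$ be $(g/3)\int\phi\,d\kappa_t$, evaluated along output $\alpha$ of submodule $j$. When $\ell=1$, include the factor $s'_{\alpha j}$ in $\rho_j$. Then $|\rho_j|\le B$. Given $s'_{\alpha j}$, the variable $\rho_j$ is independent of the amplitudes and the matrix of block $\alpha$.

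Put $q=\mathbb E[s'_{\alpha j}\rho_j]$ and $v=\mathbb E\rho_j^2$. For $\ell=1$, we have $q=q_1(t)$. For $\ell>1$, the offset $b$ contributes nothing to $q$, because $s'$ is uniform. The induction hypothesis and Fatou's lemma then give $\liminf q\ge q_\ell(t)$.

Outside an event of vanishing probability, $x_o(t)-\theta$ equals

$$X=\frac1k\sum_jy_{ij}\rho_j.$$

Given $u$, the summands are independent and identically distributed. Averaging over $y$ and $s'$ gives

$$\mathbb E[e^{\mathrm i\omega X}\mid u]=\Big(\mathbb E\cos\frac{\omega\rho}{k}+\mathrm i\,\beta_u\,\mathbb E\Big[s'\sin\frac{\omega\rho}{k}\Big]\Big)^{k^2},$$

where

$$\beta_u=\sin\frac{u_i}{k}\prod_{i'\ne i}\cos\frac{u_{i'}}k .$$

The $|u_{i'}|$ are independent and identically distributed with all moments finite. The product of cosines therefore tends to $c$ in probability.

Pass to any subsequence on which $q$ and $v$ converge and $s_o$ is constant. The displayed formula shows that $X$ converges in law to $cqu+\sqrt v\,Z$, where $u\sim\mu_{s_o}$ and $Z$ is an independent standard normal variable. Now use

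$$\tanh x=\int_0^\infty\frac{\sin\omega x}{\sinh(\pi\omega/2)}\,d\omega .$$

Fubini's theorem applies because $|\sin\omega x|\le\omega|x|$. By Eq. (B1), the limit of $s_o\mathbb E\tanh X$ is $\Gamma(q,v)\ge a_\ell(t)$. ∎

Define $\mathcal P_\pm$ by placing $\lfloor N/((d+1)n_d)\rfloor$ independent modules of level $d$ on the $N$ neurons. All output signs are $+1$ under $\mathcal P_+$ and $-1$ under $\mathcal P_-$. The remaining neurons are isolated.

Suppose that $\min_\ell k_\ell\to\infty$ and $n_d=o(N)$. Independence of the modules gives $\operatorname{Var}O\to0$. The neurons other than the outputs have the same law in both ensembles. At the final time $t$, Lemma B2 therefore gives

$$\liminf(\mathbb E_+O-\mathbb E_-O)\ge\frac{2a_d(t)}{d+1}.$$

The ensembles are thus $\delta$-separated with $\delta=a_d(t)/(2d+2)$.

### 4. Proofs of Theorems 2–4

*Theorem 3.* Choose $\Omega\ge20K$ and

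$$k_d=\lceil2\log N\rceil,\qquad k_{\ell-1}=\lceil2+\log k_\ell\rceil\quad(2\le\ell\le d).$$

Then every $k_\ell$ tends to infinity and $n_d=o(N)$. For large $N$, we also have $e^2k_1\le20\log^{(d)}N$.

Let $p_\ell$ be the probability that the random sample exposes a module of level $\ell$, so $p_0=\varepsilon$. Submodules are exposed independently, and a union bound gives

$$p_\ell\le\binom{k_\ell^2}{\Omega k_\ell}p_{\ell-1}^{\Omega k_\ell}\le\Big(\frac{ek_\ell\,p_{\ell-1}}{\Omega}\Big)^{\Omega k_\ell}.$$

We have $p_0\le\Omega/(e^2k_1)$ and $e^{-k_{\ell-1}}\le1/(e^2k_\ell)$. Induction gives $p_\ell\le e^{-k_\ell}$. The probability that any module of level $d$ is exposed is at most $Ne^{-k_d}\le1/N$. For every other sample $S$, Lemma B1 shows that the data have the same law under $\mathcal P_+$ and $\mathcal P_-$. ∎

*Theorem 4.* Take $d=\Omega=1$. Choose $k_1\ge k_N$ with $k_1\to\infty$ and $k_1=o(\sqrt N)$. The ensembles are separated by a constant that does not depend on this choice. A set of $k_N$ neurons exposes no module of level 1, so Lemma B1 applies. ∎

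*Theorem 2.* Suppose that $\varepsilon_N\log^{(D)}N\to\infty$. For each $C$, eventually $C/\varepsilon_N\le\frac12\log^{(D)}N$, and hence $\exp^{(D)}(C/\varepsilon_N)\le\sqrt N$. Theorem 1 gives $\limsup\mathcal R_N\le\delta^2$ for every $\delta$. In continuous time, use the value of $D$ associated with each $\delta$.

Conversely, suppose that $\varepsilon_N\log^{(d)}N\le K$ along a subsequence, with $d=D$ in case (a). Apply Theorem 3 with $b=1$ and $\theta=0$, using only one component if $m>1$. These networks are admissible because $L\ge2$. Every predictor satisfies

$$\mathcal P_+(\hat O\le c_N)+\mathcal P_-(\hat O>c_N)\ge1-1/N.$$

Under one of the ensembles, its error therefore exceeds $\delta$ with probability at least $1/2-o(1)$. Thus $\mathcal R_N\ge\delta^2/2-o(1)$ along the subsequence. ∎

### 5. Proof of Proposition 5

Let $g'=(g-1)/3$. Build the modules on $\lfloor N/2\rfloor$ neurons with norm bound $g'$, and let $N_o$ be the total number of their outputs. Connect the other $N_a$ neurons all to all, including self-connections, with weight $(1+g')/N_a$. Connect every module output to each of them with weight $g'/\sqrt{N_aN_o}$.

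The total norm is at most $1+3g'=g$. The new weights are the same in both ensembles, so the indistinguishability statements are unchanged.

Give the new neurons initial state $\theta$ and input $\theta-b\sum_jJ_{ij}$. Their common deviation $v=x-\theta$ obeys

$$\dot v=-v+(1+g')\tanh v+g'\sqrt{N_o/N_a}\;\bar r(t),\qquad v(0)=0,$$

where $\bar r$ is the average of $\tanh(x_o-\theta)$ over the outputs.

We have $N_o/N_a\to1/(d+1)$. By Lemma B2, independence of the modules and bounded convergence, the negative part of $\pm\bar r-a_d$ tends to zero in $L^1[0,T]$, in probability under $\mathcal P_\pm$. Scalar comparison and Grönwall's inequality give $\pm v(T)\ge v_*(T)-o(1)$ in probability. Here $v_*$ solves the same equation with the positive forcing $g'a_d(t)/\sqrt{d+1}$.

We have $v_*(1)>0$. After time 1, $v_*$ dominates the unforced solution starting from this value. That solution tends to the positive root $v_\infty$ of $v=(1+g')\tanh v$. Hence $v_*(T)>v_\infty/2$ for all large $T$.

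The contribution of the modules to $O$ concentrates, and its limiting difference between the ensembles has the same sign as that of the new population. The ensembles are therefore separated with $\delta=\frac14\tanh(v_\infty/2)$, which depends only on $g$. ∎
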